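\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\no}[1]{\|#1\|_{\Omega}}
\allowdisplaybreaks

\begin{document}

\title{Optimal error estimates of the stochastic parabolic optimal control problem with convex loss and almost sure integral state constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the implicit Euler and piecewise linear finite element discretization of a linear-quadratic control problem for the stochastic heat equation with additive noise. The space-time integral $\I$ of the state must satisfy $\E\ell(\I)\le0$, where the loss $\ell$ is convex, nondecreasing and Lipschitz. For affine $\ell$, Wang, Shen and Liu obtained the strong order $\tau+h^2$ at the grid points. Under their regularity assumptions, and for a larger class of desired states, we prove this order for state, adjoint state and control whenever $\inf\ell<0$ and $\ell'$ is Lipschitz. Suppose in addition that the data are deterministic, and that the diffusion coefficient is Lipschitz in time and has nonzero spatial mean at the final time. Then no smoothness of $\ell$ is needed, and the almost sure constraint $\I\le\delta$ is covered as well. For that constraint the state still has order $\tau+h^2$, and on graded time grids the control has order $\tau+h^2|\log h|^{1/2}$ in the discrete $L^2$ norm. A lower bound shows that uniform grids cannot give first order for this control.
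\end{abstract}

\noindent\textbf{Keywords:} stochastic parabolic optimal control, expected loss constraint, almost sure state constraint, martingale multiplier, a priori error estimate, graded time grid

\noindent\textbf{MSC Classification:} 49J20, 65M60, 93E20

\section{Introduction}

Fix $T>0$ and a probability space carrying a real Brownian motion $W$, with augmented natural filtration $\mathbb F=\{\mathcal F_t\}$. Let $\mathcal D\subset\mathbb R^d$, $d\le3$, be a bounded domain that is smooth or a convex polyhedron, and let $\Delta$ be its Dirichlet Laplacian. For $\alpha>0$ we consider the stochastic optimal control problem (SOCP)
\begin{equation}\label{cost}
\min_{X\in K,\ U}\ J=\frac12\int_0^T\E\big[\|X(t)-X_d(t)\|^2+\alpha\|U(t)\|^2\big]dt
\end{equation}
over adapted square-integrable $L^2(\mathcal D)$-valued controls, subject to
\begin{equation}\label{state}
dX(t)=[\Delta X(t)+U(t)]dt+\sigma(t)dW_t,\qquad X(0)=X_0 .
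\end{equation}
The constraint set is
\begin{equation}\label{K}
K=\{X:\ \E\,\ell(\I(X))\le0\},\qquad \I(X)=\int_0^T\!\!\int_{\mathcal D}X\,dx\,dt .
\end{equation}
The loss $\ell:\mathbb R\to\mathbb R$ is convex, nondecreasing and $1$-Lipschitz, and $\{\ell\le0\}=(-\infty,\delta]$ for some $\delta\in\mathbb R$. This is a shortfall risk constraint in the sense of \cite{FS}. The choice $\ell(x)=x-\delta$ bounds the mean of $\I(X)$, and $\ell(x)=(x-x_1)_+-x_2$ with $x_2>0$ bounds its expected excess over $x_1$. If $\inf\ell=0$, then \eqref{K} is the almost sure constraint $\I(X)\le\delta$.

Without state constraints, discretizations of such problems are analyzed in \cite{DP,PW1,PW2,LZ}, and \cite{PW3} covers both the open-loop and the Riccati approach. The work closest to ours is that of Wang, Shen and Liu \cite{WSL}. For $\ell(x)=x-\delta$ and a uniform time grid, their Theorem 6 gives the order $\tau+h^2$ for control, state, adjoint state and multiplier at the grid points, and the order $\tau+h$ in a discrete $L^2(H^1_0)$ norm. A finite-dimensional counterpart is treated in \cite{WL}. Duality and discrete-time approximation under general expectation constraints are studied in \cite{PTZ}. Almost sure constraints for finite-dimensional systems are studied in continuous time in \cite{BV,DGG,DE}, and backward equations with singular terminal values are discretized in \cite{KAP}.

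The constraint in \cite{WSL} involves only the mean of the state, so its multiplier is a number. For nonlinear $\ell$ the multiplier is a martingale, and for the almost sure constraint Slater's condition fails. We know of no published error estimate for \eqref{cost}--\eqref{K} in these cases. Our main result, Theorem \ref{main}, concerns the scheme of \cite{WSL} and has three parts.
\begin{itemize}
\item If $\inf\ell<0$ and $\ell'$ is Lipschitz, all estimates of \cite[Theorem 6]{WSL} hold. The data may be random and satisfy Assumption \ref{A}, which is weaker than the assumption in \cite{WSL}.
\item If moreover $\sigma$ and $X_d$ are deterministic, $\sigma$ is Lipschitz in time and $\int_{\mathcal D}\sigma(T)dx\ne0$ (Assumption \ref{B}), the estimates for state, adjoint state, control and mean multiplier hold for every $\ell$ with $\inf\ell<0$, without any smoothness.
\item Under the same two assumptions, the estimates for the state and the mean multiplier hold for the almost sure constraint. The control has order $\tau+h^2$ away from the final time. On graded grids it has order $\tau+h^2|\log h|^{1/2}$ in the discrete $L^2$ norm over the whole interval.
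\end{itemize}
Theorem \ref{lower} shows that the last estimate fails on uniform grids.

We use the Riccati equation, as in \cite{PW3}, to reduce the continuous and the discrete problem exactly to scalar problems. The discrete multiplier then solves the continuous scalar problem up to a small martingale defect. The main step is a pathwise comparison argument, which turns this defect into a small shift of the argument of the feedback function. We borrow three further ideas: decoupling functions for forward-backward equations \cite{MPY}, gradient bounds through coupling by change of measure \cite{ATW}, and graded grids for irregular terminal data \cite{GM}.

Section 2 derives the optimality system and its scalar form. Section 3 introduces the discretization and proves the error estimates. Section 4 gives the lower bound, and Section 5 concludes.

\section{Optimality condition system and scalar reduction}

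Let $H=L^2(\mathcal D)$, with norm $\|\cdot\|$ and inner product $(\cdot,\cdot)$. Let $A=-\Delta$ with $D(A)=H^2\cap H^1_0$, and let $\one$ be the constant function. We write $\E_t=\E[\,\cdot\,|\mathcal F_t]$, and $\no{\cdot}$ for the norm of $L^2(\Omega;H)$ or $L^2(\Omega)$. The adapted square-integrable processes with values in $V$ form $L^2_{\mathbb F}(V)$. For an $H$-valued It\^o process with $dV=v_1dt+v_2dW$ put
\[
[V]=\no{V(0)}+\int_0^T\no{v_1}dt+\Big(\int_0^T\no{v_2}^2dt\Big)^{1/2}.
\]
Throughout,
\[
r=T-t,\qquad L=L(r)=1+\log(T/r),\qquad \rho_k=2^{-k}T,\quad s_k=T-\rho_k,\quad L_k=L(\rho_k).
\]
We often use that $e^{-cL^2}\le Cr^p$ for each fixed $p$.

The time grids $0=t_0<\dots<t_N=T$ have steps $\tau_n=t_{n+1}-t_n$ with $\tau_{n+1}\le\tau_n\le3\tau_{n+1}$. We set $\tau=\tau_0$ and $r_n=T-t_n$, so that $r_n\le4r_{n+1}$ for $n\le N-2$. A family of grids is called \emph{graded} if $\tau_n\le C\tau r_n^{1/2}$. An example is $t_n=T-T(1-n/N)^2$, for which $\tau\le2T/N$. Constants $c,C>0$ may depend on the data and on $\ell$. They do not depend on $t$, on the discretization, or on the function $\beta$ and the regularization index $j$ introduced below.

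\begin{assumption}\label{A}
$X_0\in D(A)$, $\sigma\in L^2_{\mathbb F}(D(A))$ and $X_d=X_d^1+X_d^2$. Here $X_d^2$ is an $H$-valued It\^o process with $[X^2_d]<\infty$, $X_d^1\in L^2_{\mathbb F}(D(A))$, and
\[
\sum_{n}\int_{t_n}^{t_{n+1}}\no{\sigma(t)-\sigma(t_n)}^2+\no{X_d^1(t)-X_d^1(t_{n+1})}^2\,dt\le C\tau^2 .
\]
\end{assumption}

\begin{assumption}\label{B}
$\sigma$ and $X_d$ are deterministic, $\sigma:[0,T]\to H$ is Lipschitz, and $(\one,\sigma(T))\ne0$.
\end{assumption}

Assumption \ref{A} is always in force. With $X_d^2=0$ it is the hypothesis of \cite[Theorem 6]{WSL}. Together the two assumptions imply $\sigma\in C([0,T];H^1_0)$. We distinguish three cases:
\begin{description}
\item[Case I.] $\inf\ell<0$ and $\ell'$ is Lipschitz.
\item[Case II.] $\inf\ell<0$ and Assumption \ref{B} holds.
\item[Case III.] $\inf\ell=0$ and Assumption \ref{B} holds.
\end{description}

Call a real martingale $\mu$ on $[0,T)$ \emph{admissible} if $\sup_tr^{3/4}\no{\mu_t}<\infty$. Put $M(t)=\int_0^re^{-sA}\one\,ds$. For admissible $\mu$, let $X[\mu],U[\mu],Y[\mu]$ solve the forward-backward system (FBSPDEs) formed by \eqref{state} and
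\begin{equation}\label{FB}
Y(t)=Y_0(t)+\mu_tM(t),\qquad Y_0(t)=\E_t\int_t^Te^{-(s-t)A}(X-X_d)(s)\,ds,\qquad Y+\alpha U=0 .
\end{equation}
Thus $dY=[AY-(X-X_d+\mu_t\one)]dt+Z\,dW$ and $Y(T)=0$. The solution exists and is unique, since this is the optimality system of the strongly convex functional $J+\E\int_0^T\mu_t(M,U)dt$.

Let $\pi(t,\kappa)\in[0,r]$ solve $-\partial_t\pi+2\kappa\pi+\pi^2/\alpha=1$ with $\pi(T,\kappa)=0$, and put $P(t)=\pi(t,A)$. Let $m$ solve $-m'+Am+Pm/\alpha=\one$ with $m(T)=0$. Define
\begin{gather*}
w=\|m\|^2/\alpha,\qquad a(t)=\int_t^Tw\,ds,\qquad\gamma=(m,\sigma),\qquad G=\I(X[0]),\qquad g=\E G,\\
\A\mu=\int_0^Tw\mu_t\,dt,\qquad\|\mu\|_w^2=\int_0^Tw\no{\mu_t}^2dt .
\end{gather*}
We have $a(t)\no{\mu_t}^2\le\|\mu\|_w^2$ and $\no{\A\mu}\le C\|\mu\|_w$. If $\mu$ is closed by $\mu_T\in L^2(\Omega)$, then $\E[\mu_T\A\mu]=\|\mu\|_w^2$.

\begin{lemma}\label{red}
We have $\|m'\|\le C$, $\|m-M\|\le Cr^3$, $w\asymp r^2$ and $a\asymp r^3$. For admissible $\mu$,
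\begin{equation}\label{reduction}
Y[\mu]-Y[0]=P(X[\mu]-X[0])+\mu m,\qquad \I(X[\mu])=G-\A\mu .
\end{equation}
Under Assumption \ref{B}, $G=g+\int_0^T\gamma\,dW$ and $|\gamma|\le Cr$, and there is $r_*>0$ with $|\gamma|\ge cr$ for $r\le r_*$.
\end{lemma}

\begin{proof}
On an eigenspace of $A$ with eigenvalue $\kappa$, the vector $M(t)$ is $\one$ multiplied by
\[
(1-e^{-r\kappa})/\kappa\in\big[r/(1+T\kappa),\ \min(r,1/\kappa)\big].
\]
The factor for $m(t)$ is this number times a number in $[e^{-r^2/\alpha},1]$. This gives the first bounds, and also $m(t)/r\to\one$ in $H$ as $t\to T$.

Now let $X_0=X_d=0$. Define $x$ by $dx=[-Ax-(Px+\mu m)/\alpha]dt+\sigma dW$, $x(0)=0$. By It\^o's formula, $y=Px+\mu m$ has drift $Ay-x-\mu\one$, and $y(t)\to0$ in $L^2(\Omega;H)$ as $t\to T$. So $(x,-y/\alpha,y)$ solves \eqref{state} and \eqref{FB}. Moreover,
\[
d(m,x)=-[(\one,x)+w\mu]dt+(m,\sigma)dW ,
\]
so $\I(x)=\int_0^T\gamma\,dW-\A\mu$. Taking $\sigma=0$ gives \eqref{reduction} by linearity. Taking $\mu=0$ gives the formula for $G$, because the contribution of $X_0$ and $X_d$ is deterministic under Assumption \ref{B}. Finally, $\gamma(t)/r\to(\one,\sigma(T))\ne0$.
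\end{proof}

Let $\beta:\mathbb R\to[0,\infty)$ be nondecreasing and Lipschitz, with primitive $\hat\beta$. The derivative of $\I$ in the direction of a control $V$ is $\int_0^T(M,V)dt$. Hence the minimizer of $J+\E\hat\beta(\I(X))$ is $U[\mu]$, where
\begin{equation}\label{scalar}
\mu_t=\E_t\,\beta(G-\A\mu).
\end{equation}
Under Assumption \ref{B}, this is the case $(t,x)=(0,g)$ of the problem
\begin{equation}\label{restart}
\xi_s=x+\int_t^s\gamma\,dW-\int_t^sw\mu\,ds',\qquad \mu_s=\E_s\beta(\xi_T),\qquad t\le s\le T .
\end{equation}

\begin{lemma}\label{feed}
Let Assumption \ref{B} hold. For $t<T$ and $x\in L^2(\Omega,\mathcal F_t)$, problem \eqref{restart} has a unique solution. There is a deterministic function $\phi\ge0$, continuous on $[0,T)\times\mathbb R$, with $\phi(T,\cdot)=\beta$ and $\mu_s=\phi(s,\xi_s)$. Moreover:
\begin{enumerate}
\item[(i)] $\phi(t,\cdot)$ is nondecreasing and Lipschitz with constant $1/a(t)\le Cr^{-3}$.
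\item[(ii)] $d\mu=\nu\,dW$ with $|\nu_s|\le C(T-s)^{-2}$, and the solution started at time $0$ satisfies
\begin{equation}\label{moment}
\no{\mu_t}^2\le\mu_0^2+C\mu_0r^{-3/2}.
\end{equation}
\item[(iii)] $\partial_x\phi\le Cr^{-3/2}L\,(1+\phi)$ and $\partial_x\phi\le Cr^{-3/2}(1+\sup\beta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) A solution is obtained by minimizing $\frac12\E\int_t^Twv^2ds+\E\hat\beta(x+\int_t^T\gamma\,dW-\int_t^Twv\,ds)$ over adapted $v$. Take two solutions with initial values $x,x'$ and put $u=\mu-\mu'$. Monotonicity of $\beta$ gives
\[
0\le\E_t[u_T(\xi_T-\xi_T')]=u_t(x-x')-\E_t\int_t^Twu^2ds\le u_t(x-x')-a(t)u_t^2 .
\]
This proves uniqueness. For deterministic $x$ we may minimize in the filtration of the increments after $t$, so $\mu_t=:\phi(t,x)$ is deterministic. The inequality gives the monotonicity and the Lipschitz bound. Comparing a random $x$ with rational constants gives $\mu_t=\phi(t,x)$, and uniqueness then gives $\mu_s=\phi(s,\xi_s)$. Continuity follows from
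\[
|\phi(t,x)-\phi(s,x)|\le a(s)^{-1}\E|\xi_s-x|\le Ca(s)^{-1}\big(\sqrt{s-t}+(s-t)\phi(t,x)\big).
\]

(ii) For $s<s'<T$, the conditional variance of $\mu_{s'}=\phi(s',\xi_{s'})$ satisfies
\[
\E_s\int_s^{s'}\nu^2\le a(s')^{-2}\,\E_s|\xi_{s'}-\xi_s|^2 .
\]
Divide by $s'-s$ and let $s'\downarrow s$. This gives $|\nu|\le|\gamma|/a$ almost everywhere. For $y\ge0$ and $b>0$ we have $y^2\le2by+(y-b)_+^2$. It\^o's formula and $\mathbb P(\mu_s>b)\le\mu_0/b$ give
\[
\E\mu_t^2\le2b\mu_0+\mu_0^2+\E\int_0^t1_{\{\mu_s>b\}}\nu_s^2\,ds\le2b\mu_0+\mu_0^2+C\mu_0b^{-1}r^{-3}.
\]
Choose $b=r^{-3/2}$.

(iii) By (i) we may assume $r\le r_*$. Put $s=t+r/2$, $v=\int_t^s\gamma^2\ge cr^3$ and $\N=v^{-1/2}\int_t^s\gamma\,dW$. Let $\xi$ start from $(t,x)$. For $b>0$ let $\xi'$ start from $(t,x+b)$ and have drift $-w\phi(\cdot,\xi')-b\gamma^2/v$ and noise $\gamma\,dW$. Since $\phi$ is monotone,
\[
\xi'_{s'}-\xi_{s'}\le b\Big(1-v^{-1}\int_t^{s'}\gamma^2\Big),\qquad t\le s'\le s ,
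\]
and in particular $\xi_s'\le\xi_s$. Girsanov's theorem gives
\[
\phi(t,x+b)=\E\big[\phi(s,\xi'_s)e^{bv^{-1/2}\N-b^2/(2v)}\big]\le\E\big[\mu_se^{bv^{-1/2}\N-b^2/(2v)}\big].
\]
Equality holds at $b=0$, so $\partial_x\phi(t,x)\le v^{-1/2}\E[\mu_s\N]$. The second bound follows at once. For the first, use
\[
\E[\mu_s\N]\le L\phi(t,x)+\no{\mu_s}\no{(\N-L)_+}
\]
and $\no{\mu_s}\le\phi(t,x)+Cr^{-3/2}$, which follows from (ii).
\end{proof}

\begin{theorem}\label{opt}
In Cases I--III the SOCP has a unique solution. It equals $(X[\mu],U[\mu])$ for a unique admissible martingale $\mu$, and $\mu\ge0$.

In Case I, $\mu$ solves \eqref{scalar} with $\beta=\lambda\ell'$, where $0\le\lambda\le C$ and $\lambda\,\E\ell(\I(X))=0$.

In Cases II and III, $\mu$ is the limit in $\|\cdot\|_w$ of the multipliers $\mu^j$ of the following regularized problems. In Case II, $\ell$ is replaced by $\ell_j(x)=\inf_y\{\ell(y)+\frac j2|x-y|^2\}$, and the corresponding $\lambda_j$ are bounded. In Case III, $\mu^j$ solves \eqref{scalar} with $\beta=j(\cdot-\delta)_+$, and $\no{\mu^j_t}\le Cr^{-3/4}$.
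\end{theorem}

\begin{proof}
Suppose $\inf\ell<0$. For a large constant $k$ we have $\E\ell(G-ka(0))<0$, so $U[k]$ is a Slater point by \eqref{reduction}. In Case I the Karush--Kuhn--Tucker theorem gives $\lambda$. Evaluating the Lagrangian at $U[k]$ gives $\lambda\le C$. The functions $\ell_j$ are convex, nondecreasing and $1$-Lipschitz, have Lipschitz derivatives, and increase to $\ell$. The same Slater point therefore bounds the $\lambda_j$ and the optimal values in Case II.

In Case III write $\mu=\mu^j$ and $\zeta=G-\A\mu$. By \eqref{moment},
\begin{align*}
\|\mu\|_w^2+j\,\E(\zeta-\delta)_+^2&=\E[\mu_T(G-\delta)]=\mu_0(g-\delta)+\sum_{k\ge1}\E\Big[\mu_{s_k}\int_{s_{k-1}}^{s_k}\gamma\,dW\Big]\\
&\le C\mu_0+C\sum_{k\ge1}\big(\mu_0+\mu_0^{1/2}\rho_k^{-3/4}\big)\rho_k^{3/2}\le C(1+\mu_0).
\end{align*}
The left side is at least $a(0)\mu_0^2$, so $\mu_0\le C$. Hence $\no{\mu_t}\le Cr^{-3/4}$, and the penalized optimal values are bounded.

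In Cases II and III the regularized problem minimizes $J+\Phi_j$, where the convex lower semicontinuous functionals $\Phi_j$ increase to the indicator of the feasible set. Let $U_j$ be the minimizers and $v_j$ the bounded, increasing optimal values. Strong convexity gives
\[
\frac\alpha2\|U_k-U_j\|^2_{L^2_{\mathbb F}(H)}\le v_k-v_j\qquad(k\ge j).
\]
So $U_j$ converges, and its limit is feasible and optimal. The first identity in \eqref{reduction} gives the convergence of $\mu^j$ in $\|\cdot\|_w$, hence in $L^2(\Omega)$ at each $t<T$. It also gives the uniqueness of $\mu$.
\end{proof}

\section{Space-time discretization and optimal error estimates}

\subsection{Space-time discretization and error estimates of FBSPDEs}

Let $\mathbb V_h\subset H^1_0$ be the piecewise linear finite element space. Denote the $L^2$ projection by $\Pi_h$, the Ritz projection by $\mathcal R_h$ and the discrete version of $A$ by $A_h$, so that $A_h\mathcal R_h=\Pi_hA$. About the mesh we assume only the standard estimate
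\begin{equation}\label{ritz}
\|z-\mathcal R_hz\|+h\|\nabla(z-\mathcal R_hz)\|\le Ch^2\|Az\|,\qquad z\in D(A).
\end{equation}
By \cite[Theorem 3.1]{Th}, it implies
\begin{equation}\label{semi}
\|e^{-sA}z-e^{-sA_h}\mathcal R_hz\|\le Ch^2\|Az\|,\qquad s\ge0 .
\end{equation}
We put $\eps=\tau+h^2$ and assume that $\eps$ is sufficiently small. Let $R_n=(I+\tau_nA_h)^{-1}\Pi_h$, let $R_{i,n}=R_i\cdots R_{n-1}$ for $i<n$, and let $R_{n,n}=\Pi_h$.

Discrete objects carry a tilde. The controls $\tilde U^n$ are $\mathbb V_h$-valued and $\mathcal F_{t_n}$-measurable, and
\begin{equation}\label{dstate}
\tilde X^{n+1}=R_n\big(\tilde X^n+\tau_n\tilde U^n+\sigma(t_n)\Delta W_{n+1}\big),\qquad\tilde X^0=\Pi_hX_0 ,
\end{equation}
where $\Delta W_{n+1}=W_{t_{n+1}}-W_{t_n}$. The discrete SOCP minimizes
\[
\frac12\sum_{n<N}\tau_n\Big(\no{\E_{t_n}(\tilde X^{n+1}-X_d(t_{n+1}))}^2+\alpha\no{\tilde U^n}^2\Big)
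\]
subject to \eqref{dstate} and
\[
\E\,\ell(\tilde\I(\tilde X))\le0,\qquad\tilde\I(\tilde X)=\sum_{n<N}\tau_n(\one,\E_{t_n}\tilde X^{n+1}).
\]
For $\ell(x)=x-\delta$ and a uniform grid this is the scheme of \cite{WSL}.

For adapted sequences define
\[
(SV)^n=\sum_{i<n}\tau_iR_{i,n}V^i,\qquad(S^*Q)^n=\sum_{i\ge n}\tau_iR_{n,i+1}\E_{t_n}Q^{i+1},
\]
and put $M^n=(S^*\one)^n$. These operators are adjoint for the weights $\tau_n$. Let $\tilde\mu_t=\E_t\tilde\mu_T$, with $\tilde\mu_T\in L^2(\Omega,\mathcal F_{t_{N-1}})$. We define $\tilde X[\tilde\mu],\tilde U[\tilde\mu],\tilde Y[\tilde\mu]$ by \eqref{dstate} and
\begin{equation}\label{dFB}
\tilde Y^n=\tilde Y_0^n+\tilde\mu_{t_n}M^n,\qquad\tilde Y_0=S^*(\tilde X-X_d),\qquad\tilde Y^n+\alpha\tilde U^n=0 .
\end{equation}
As before, this is the optimality system of a strongly convex functional.

The usual energy estimate gives $\|R_{i,n}\|\le1$ and
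\begin{equation}\label{energy}
\sum_{n>i}\tau_{n-1}\|\nabla R_{i,n}v\|^2\le\|v\|^2,\qquad\sum_{i<n}\tau_i\|\nabla R_{i,n}v\|^2\le\|v\|^2 .
\end{equation}
For $i\le n$ and $s\ge0$ with $|s-(t_n-t_i)|\le\tau$, put
\[
E_{i,n}(s)=e^{-sA}-R_{i,n},\qquad\K_{i,n}(s)=A^{-1}(I-e^{-sA})-A_h^{-1}(\Pi_h-R_{i,n}).
\]
By telescoping,
\begin{equation}\label{tele}
A_h^{-1}(\Pi_h-R_{i,n})=\sum_{k=i}^{n-1}\tau_kR_{k,n}=\sum_{k=i}^{n-1}\tau_kR_{i,k+1}.
\end{equation}

\begin{lemma}\label{det}
For $z\in D(A)$ and $v\in H$,
\[
\|E_{i,n}(s)z\|\le C\eps\|Az\|,\qquad\|\K_{i,n}(s)v\|\le C\eps\|v\| .
\]
If $R_{i,n}v$ is replaced by $E_{i,n}(s)z$, the two sums in \eqref{energy} are at most $C(\tau+h)^2\|Az\|^2$. If it is replaced by $\K_{i,n}(s)v$, they are at most $C(\tau+h)^2\|v\|^2$, and the term $i=n$ may be included with weight $\tau$. In these sums $s$ may depend on $(i,n)$.
\end{lemma}

\begin{proof}
Put $\hat E=e^{-sA}z-R_{i,n}\mathcal R_hz$. Then
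\[
E_{i,n}(s)z=\hat E+R_{i,n}(\mathcal R_hz-z),\qquad\K_{i,n}(s)Az=z-\mathcal R_hz-\hat E .
\]
By \eqref{ritz} and \eqref{energy} it suffices to bound $\hat E$. The function $e=\mathcal R_he^{-sA}z-e^{-sA_h}\mathcal R_hz$ satisfies $\|e\|\le Ch^2\|Az\|$ and $\|A_he\|\le2\|Az\|$, so $\|\nabla e\|\le Ch\|Az\|$. It remains to treat $(e^{-sA_h}-R_{i,n})\mathcal R_hz$, where $\|A_h\mathcal R_hz\|\le\|Az\|$.

Fix an eigenvalue $\kappa$ of $A_h$. Let $k_1,k_2,\ldots\le\tau$ be the steps in the order in which the sum adds them, and let $p_l=k_1+\dots+k_l$. The numbers $d_l=\prod_{q\le l}(1+k_q\kappa)^{-1}-e^{-p_l\kappa}\ge0$ satisfy
\[
(1+k_l\kappa)d_l-d_{l-1}=e^{-p_{l-1}\kappa}\big(1-(1+k_l\kappa)e^{-k_l\kappa}\big)\le\tau\kappa\big(e^{-p_{l-1}\kappa}-e^{-p_l\kappa}\big).
\]
Summation gives $d_l\le\tau\kappa$ and $\sum k_l\kappa d_l\le\tau\kappa$. Hence $\sum k_l\kappa d_l^2\le(\tau\kappa)^2$. If $|s-p_l|\le\tau$, then
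\[
|e^{-s\kappa}-e^{-p_l\kappa}|\le\min(1,\tau\kappa)e^{-(p_l-\tau)_+\kappa}.
\]
The squares of these bounds, weighted by $k_l\kappa$, sum to at most $\min(1,\tau\kappa)^2(\tau\kappa+1)\le2(\tau\kappa)^2$. The term $i=n$ contributes at most $\tau\kappa\min(1,\tau\kappa)^2\le(\tau\kappa)^2$. Expansion in eigenvectors finishes the proof.
\end{proof}

We write $e_X^n=X(t_n)-\tilde X^n$, and define $e_Y,e_U,e_{Y_0}$ in the same way. Put
\[
|e_X|_1^2=\sum_{n<N}\tau_n\no{\nabla e_X^{n+1}}^2,\qquad|e_Y|_1^2=\sum_{n<N}\tau_n\no{\nabla e_Y^{n}}^2 ,
\]
with the second convention also for $e_{Y_0}$. With $\K_n=\K_{n,N}(r_n)$ and $u=\tilde\mu-\mu$, we have
\begin{equation}\label{split}
e_Y^n=e_{Y_0}^n+\mu_{t_n}\K_n\one-u_{t_n}M^n,\qquad\|M^n\|+\|\nabla M^n\|^2\le Cr_n .
\end{equation}
The last bound uses $\|A_hM^n\|\le\|\one\|$, which follows from \eqref{tele}.

\begin{theorem}\label{lin}
Let $\no{\mu_t}\le C_1r^{-3/4}$ and put $\Sigma=\sum_{n<N}\tau_nr_n\no{u_{t_n}}$. The solutions of \eqref{state}, \eqref{FB} and of \eqref{dstate}, \eqref{dFB} satisfy
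\begin{gather*}
\max_n\big(\no{e_X^n}+\no{e_{Y_0}^n}\big)+\no{\I(X)-\tilde\I(\tilde X)}\le C(\eps+\Sigma),\\
|e_X|_1+|e_{Y_0}|_1\le C(\tau+h+\Sigma).
\end{gather*}
\end{theorem}

\begin{proof}
\textbf{Step 1. Regularity.} The control is bounded in $L^2_{\mathbb F}(H)$. The $L^2$ theory of forward and backward stochastic heat equations (see \cite[Section 2.2]{PW3}) bounds $X$ and $Y_0$ in $L^2_{\mathbb F}(D(A))$, and their diffusion coefficients in $L^2_{\mathbb F}(H)$. Hence $[X]+[Y_0]\le C$. Further, $d(\mu M)=\mu M'dt+M\,d\mu$, where $\|M'\|\le C$ and
\[
\int_0^T\no{\mu_t}dt\le C,\qquad\int_0^Tr^2\,d\no{\mu_t}^2\le2\int_0^Tr\no{\mu_t}^2dt\le C .
\]
Therefore $[U]\le C$.

\textbf{Step 2. Consistency.} Let $d_X^n$ be $X(t_n)$ minus the solution of \eqref{dstate} with the controls $U(t_i)$. By \eqref{tele} and stochastic Fubini,
\begin{align*}
d_X^n={}&E_{0,n}(t_n)X_0+\K_{0,n}(t_n)U(0)+\sum_{i=1}^n\int_{t_{i-1}}^{t_i}\K_{i,n}(t_n-s)\,dU(s)\\
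&+\sum_{i<n}\int_{t_i}^{t_{i+1}}\big[E_{i,n}(t_n-s)\sigma(s)+R_{i,n}(\sigma(s)-\sigma(t_i))\big]dW_s .
\end{align*}
Let $d_Y^n=Y_0(t_n)-(S^*(X-X_d))^n$, and let $v_1$ be the drift of $V=X-X_d^2$. For $s\ge t_n$ we have $\E_{t_n}V(s)=\E_{t_n}[V(T)-\int_s^Tv_1]$. Hence
\begin{align*}
d_Y^n=\E_{t_n}\Big[&\K_nV(T)-\sum_{i\ge n}\int_{t_i}^{t_{i+1}}\K_{n,i}(s-t_n)v_1(s)\,ds\\
&-\sum_{i\ge n}\int_{t_i}^{t_{i+1}}E_{n,i+1}(s-t_n)X_d^1(s)+R_{n,i+1}\big(X_d^1(s)-X_d^1(t_{i+1})\big)\,ds\Big].
\end{align*}
Apply Lemma \ref{det} and \eqref{energy} for each fixed $s$. Then use Minkowski's inequality for the time integrals and It\^o's isometry for the stochastic ones. This gives
\[
\max_n\big(\no{d_X^n}+\no{d_Y^n}\big)\le C\eps,\qquad|d_X|_1+|d_Y|_1\le C(\tau+h).
\]

\textbf{Step 3. Stability.} We have
\[
e_X=d_X+Se_U,\qquad e_{Y_0}=d_Y+S^*e_X,\qquad e_Y=-\alpha e_U .
\]
By \eqref{split}, $(\alpha+S^*S)e_U=q$, where
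\[
q^n=-d_Y^n-(S^*d_X)^n-\mu_{t_n}\K_n\one+u_{t_n}M^n .
\]
Let $\|\cdot\|_{l^p}$ denote the $\tau_n$-weighted $l^p$ norm of $\no{\cdot}$. Then $\|q\|_{l^1}\le C(\eps+\Sigma)$. By \eqref{energy}, $S$ and $S^*$ are bounded from $l^1$ to $l^\infty$, and from $l^1$ to the norm $|\cdot|_1$. Since
\[
(\alpha+S^*S)(\alpha e_U-q)=-S^*Sq\qquad\text{and}\qquad S^*S\ge0 ,
\]
we get $\|\alpha e_U-q\|_{l^2}\le C\|q\|_{l^1}$. So $\|e_U\|_{l^1}\le C(\eps+\Sigma)$, and the bounds for $e_X$ and $e_{Y_0}$ follow.

Finally, $\sum_n\int_{t_n}^{t_{n+1}}(\one,X(t)-\E_{t_n}X(t_{n+1}))dt$ has norm at most $C\tau[X]$, because the contributions of the noise on different intervals are orthogonal. This gives the bound for $\I(X)-\tilde\I(\tilde X)$.
\end{proof}

We now reduce the discrete problem to a scalar one. Starting from $P_N=0$ and $m^N=0$, define
\begin{gather*}
Q_n=R_n^2(P_{n+1}+\tau_n),\qquad B_n=I+\tau_nQ_n/\alpha,\qquad P_n=B_n^{-1}Q_n,\\
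m^n=B_n^{-1}R_n(m^{n+1}+\tau_n\one),\qquad w_n=(B_nm^n,m^n)/\alpha,\qquad\tilde a(t)=\sum_{t\le t_n<T}\tau_nw_n .
\end{gather*}
Put $\tilde\gamma=(R_nm^{n+1},\sigma(t_n))$ on $(t_n,t_{n+1}]$. Both $\tilde a$ and $\tilde\gamma$ vanish on $(t_{N-1},T]$. Further, let
\[
\tilde G=\tilde\I(\tilde X[0]),\qquad\tilde g=\E\tilde G,\qquad\tilde\A\tilde\mu=\sum_{n<N}\tau_nw_n\tilde\mu_{t_n}.
\]
From now on $\theta=3/8$ for graded grids, and $\theta=0$ otherwise.

\begin{lemma}\label{coef}
The identities \eqref{reduction} hold for the discrete system, with $P_n,m^n,\tilde G,\tilde\A$ in place of $P,m,G,\A$. Moreover $w_n\asymp r_n^2$, and with $\eps_n=\tau_n+h^2$,
\begin{gather}
\no{G-\tilde G}\le C\eps,\qquad|a-\tilde a|\le C\eps r^{2+\theta},\label{acoef}\\
\|\K_n\one\|\le C\min(\eps_nr_n^{1/4},\,r_n\eps_n^{1/4}).\label{Kone}
\end{gather}
Under Assumption \ref{B}, $\tilde G=\tilde g+\int_0^T\tilde\gamma\,dW$, $|\tilde\gamma|\le Cr$ and $|\gamma-\tilde\gamma|\le C\eps r^\theta$.
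\end{lemma}

\begin{proof}
\textbf{Step 1. Identities.} Let $X_0=X_d=0$. Then
\[
\tilde Y^n=R_n\E_{t_n}\big[\tilde Y^{n+1}+\tau_n(\tilde X^{n+1}+\tilde\mu_{t_n}\one)\big].
\]
Backward induction gives $\tilde Y^n=P_n\tilde X^n+\tilde\mu_{t_n}m^n$, and hence
\[
\E_{t_n}\tilde X^{n+1}=R_n\big(B_n^{-1}\tilde X^n-\tau_n\tilde\mu_{t_n}m^n/\alpha\big).
\]
Testing with $m^{n+1}+\tau_n\one$ gives
\[
(m^{n+1},\tilde X^{n+1})-(m^n,\tilde X^n)=-\tau_n(\one,\E_{t_n}\tilde X^{n+1})-\tau_nw_n\tilde\mu_{t_n}+\tilde\gamma\,\Delta W_{n+1}.
\]
Summation and linearity give the identities, as in Lemma \ref{red}.

We have $0\le P_n\le Q_n\le r_n$. On an eigenspace of $A_h$, the vector $M^n$ is $\Pi_h\one$ times a factor in $[r_n/(1+T\kappa),\min(r_n,1/\kappa)]$. The factor for $m^n$ is that factor times a number in $[e^{-r_n^2/\alpha},1]$. Since $\|A_h^{-1}\Pi_h\one\|\ge c$ by \eqref{ritz}, it follows that
\[
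\|m^n\|\asymp r_n,\qquad\|A_hm^n\|\le C,\qquad\|m^n-M^n\|\le Cr_n^3 .
\]
The bound for $G-\tilde G$ is Theorem \ref{lin} with zero multipliers.

\textbf{Step 2. The operator $\K_n$.} It is symmetric, and
\[
\K_n=\sum_{i\ge n}\int_{t_i}^{t_{i+1}}E_{n,i+1}(s-t_n)\,ds .
\]
The largest step on $[t_n,T]$ is $\tau_n$. Lemma \ref{det} on this interval therefore gives
\[
\|\K_nv\|\le C\min(\eps_n,r_n)\|v\|,\qquad\|\K_nz\|\le C\eps_nr_n\|Az\| .
\]
A smooth cut-off at distance $\sqrt b$ from the boundary gives $z$ with $\|\one-z\|\le Cb^{1/4}$ and $\|Az\|\le Cb^{-3/4}$. The choice $b=\max(\eps_n,r_n)$ proves \eqref{Kone}, which implies $\|\K_n\one\|^2\le C\eps r_n^{3/2}$. The cut-off also shows that $\one\in D(A^p)$ for $p<1/4$.

By symmetry and interpolation,
\[
|(\K_nv,v')|\le C\eps r_n^{p+q}\|A^pv\|\|A^qv'\|\qquad(p,q\ge0,\ p+q\le1).
\]
Taking $p=q=3/16$, and under Assumption \ref{B} also $(p,q)=(0,1/2)$, we obtain
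\[
|(\K_n\one,M(t_n))|\le C\eps r_n^{11/8},\qquad|(\K_n\one,\sigma(t))|\le C\eps r_n^{1/2}.
\]

\textbf{Step 3. The coefficients.} Apply Theorem \ref{lin} on $[t_n,T]$ with zero data and $\mu=\tilde\mu=1$. Its constants are uniform for horizons at most $T$. At the initial time, $Y=m(t_n)$ and $\tilde Y=m^n$. Here $[X]\le Cr_n^{1/2}$, so its proof gives
\[
\|e^n_{Y_0}\|\le\|d_Y^n\|+r_n\max_i\|e_X^i\|\le C\eps r_n^{1/2}.
\]
This means $\|m(t_n)-m^n-\K_n\one\|\le C\eps r_n^{1/2}$. Also $m(t_n)+m^n=2M(t_n)-\K_n\one+O(r_n^3)$. With Step 2 we get
\[
\big|\|m(t_n)\|^2-\|m^n\|^2\big|\le C\eps r_n^{11/8},
\]
and under Assumption \ref{B} also $|(m(t_n)-m^n,\sigma(t))|\le C\eps r_n^{1/2}$.

Now use $\|m'\|\le C$, $\|B_n-I\|\le C\tau_nr_n$ and $\|(R_n-I)m^{n+1}\|\le C\tau_n$. On $(t_n,t_{n+1}]$ they give
\[
|w-w_n|\le Cr_n(\tau_n+\eps r_n^{3/8}),\qquad|\gamma-\tilde\gamma|\le C(\tau_n+\eps r_n^{1/2}).
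\]
For $n\le N-2$ we have $r\asymp r_n$ and $\tau_n\le C\eps r^\theta$ on this interval. The claims follow there, the one for $a-\tilde a$ by integration. On the last interval, $|\gamma|\le Cr$, $a\le Cr^3$ and $r\le C\eps r^\theta$, since $\tau_{N-1}\le C\tau^2$ for graded grids.
\end{proof}

\begin{theorem}\label{dopt}
Theorem \ref{opt}, including the regularized problems and the uniform bounds, holds for the discrete SOCP. Let $\tilde\mu$ be the discrete multiplier in Case I, or a regularized one in Case II or III. Then
\begin{equation}\label{defect}
\tilde\I(\tilde X[\tilde\mu])=G+F-\A\tilde\mu,\qquad\no F\le C\eps .
\end{equation}
In Cases II and III, $F=F_0+\int_0^Tf\,dW$ with $|F_0|\le C\eps$ and $|f|\le C\eps r^\theta$.
\end{theorem}

\begin{proof}
By Lemma \ref{coef}, the discrete first-order condition is \eqref{scalar} with $\tilde G,\tilde\A$ in place of $G,\A$. By \eqref{acoef}, $\tilde U[k]$ is a Slater point, uniformly for small $\eps$, if $\inf\ell<0$.

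Under Assumption \ref{B}, repeat the proof of Lemma \ref{feed}(i) with $\tilde\gamma$ and with the measure $\sum\tau_nw_n\delta_{t_n}$ in place of $w\,dt$. For $n\le N-2$ it shows that $\tilde\mu_{t_{n+1}}$ is a function, with Lipschitz constant $1/\tilde a(t_{n+1})$, of
\[
\tilde g+\int_0^{t_{n+1}}\tilde\gamma\,dW-\sum_{i\le n}\tau_iw_i\tilde\mu_{t_i}.
\]
Given $\mathcal F_{t_n}$, it is thus a Lipschitz function of $\Delta W_{n+1}$ with constant at most $Cr_{n+1}^{-2}$. By the Clark--Ocone formula, $d\tilde\mu=\tilde\nu\,dW$ with $|\tilde\nu|\le Cr^{-2}$. On the last interval $\tilde\nu=0$. So \eqref{moment} holds for $\tilde\mu$, and the proof of Theorem \ref{opt} applies without change.

Integration by parts gives \eqref{defect} with
\[
F=\tilde G-G+(a(0)-\tilde a(0))\tilde\mu_0+\int_0^T(a-\tilde a)\,d\tilde\mu .
\]
In Case I use \eqref{acoef} and $0\le\tilde\mu\le C$. In Cases II and III we have $f=\tilde\gamma-\gamma+(a-\tilde a)\tilde\nu$, which Lemma \ref{coef} bounds as claimed.
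\end{proof}

\subsection{Comparison of the multipliers}

The next theorem does not involve the Lipschitz constant of $\beta$. This is what allows us to pass to nonsmooth and almost sure constraints.

\begin{theorem}\label{comp}
Let Assumption \ref{B} hold, and let $(\xi,\mu)$ solve \eqref{restart} from $(0,g)$. Let $\tilde\mu$ be a square-integrable martingale on $[0,T]$, let $F_t=F_0+\int_0^tf\,dW$, and put
\[
\hat\xi_t=g+F_t+\int_0^t\gamma\,dW-\int_0^tw\tilde\mu\,ds,\qquad u=\tilde\mu-\mu .
\]
Suppose that $|F_0|\le C_1\eps$, $|f|\le C_1\eps r^\theta$ and $|\tilde\mu_T-\beta(\hat\xi_T)|\le C_1\eps$. Then, with constants that may depend on $C_1$:
\begin{enumerate}
\item[(a)] $|u_0|+\no{\hat\xi_T-\xi_T}\le C\eps$.
\item[(b)] If $\sup\beta\le C_1$, then $\no{u_t}\le C\eps r^{-3/4}L$.
\item[(c)] If $\no{\mu_t}+\no{\tilde\mu_t}\le C_1r^{-3/4}$, then $\no{u_t}\le C\eps r^{-7/4}L^4$. If in addition $\theta=3/8$, then $\|u\|_w\le C\eps$.
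\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Step 1. A maximum principle.} Let $t<s\le T$, and let $b,b',\vartheta\ge0$ be constants. We claim that $\tilde\mu_s\le\phi(s,\hat\xi_s+b)+\vartheta$ almost surely implies
\begin{equation}\label{onestep}
\tilde\mu_t\le\phi(t,\hat\xi_t+b+b')+\vartheta+\operatorname{Lip}(\phi(s,\cdot))\,\E_t(F_s-F_t-b')_+ .
\end{equation}
Let $(\xi',\mu')$ solve \eqref{restart} from $(t,\hat\xi_t+b+b')$, and put $v=\tilde\mu-\mu'$. Let $\Omega'$ be the event that $v>0$ on all of $[t,s]$. Stopping the continuous martingale $v$ when it first becomes nonpositive gives $(v_t)_+=\E_t[v_s1_{\Omega'}]$. On $\Omega'$,
\[
\hat\xi_s+b-\xi'_s=F_s-F_t-b'-\int_t^swv\le F_s-F_t-b' .
\]
Since $\phi(s,\cdot)$ is monotone, $v_s\le\vartheta+\operatorname{Lip}(\phi(s,\cdot))(F_s-F_t-b')_+$ on $\Omega'$. This proves \eqref{onestep}. The corresponding lower bound is proved in the same way.

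\textbf{Step 2. Iteration over dyadic scales.} Given $\mathcal F_t$, the increment $F_s-F_t$ is sub-Gaussian with variance proxy $C\eps^2r^{1+2\theta}$. Hence
\begin{equation}\label{tail}
\E_t\big(|F_s-F_t|-\eps r^{1/2+\theta}L\big)_+^2\le C\eps^2e^{-cL^2}\le C\eps^2r^8 .
\end{equation}
Fix $t<T$ and put $r^{(k)}=2^{-k}r$. First apply \eqref{onestep} between $T-r^{(l)}$ and $T$, with $b=b'=0$ and $\vartheta=C_1\eps$. This adds at most $C\operatorname{Lip}(\beta)\eps(r^{(l)})^{1/2}$ to $\vartheta$. Then, for $k=l-1,\dots,0$, apply it between $T-r^{(k)}$ and $T-r^{(k+1)}$ with
\[
b'=\eps(r^{(k)})^{1/2+\theta}L(r^{(k)}).
\]
By \eqref{tail} and Lemma \ref{feed}(i), this step adds at most $C\eps r^{(k)}$ to $\vartheta$. Let $l\to\infty$, and argue in the same way from below. With $\eta(t)=C\eps r^{1/2+\theta}L$ we obtain
\begin{equation}\label{sandwich}
\phi(t,\hat\xi_t-\eta(t))-C\eps\le\tilde\mu_t\le\phi(t,\hat\xi_t+\eta(t))+C\eps .
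\end{equation}
By continuity, this holds almost surely for all $t<T$ simultaneously.

Put
\[
\Gamma_t=\hat\xi_t-\xi_t=F_t-\int_0^twu\,ds,\qquad\omega(t,b)=\phi(t,\xi_t+b)-\phi(t,\xi_t-b).
\]
Then \eqref{sandwich} gives
\begin{equation}\label{osc}
|u_t|\le\omega(t,|\Gamma_t|+\eta(t))+C\eps,\qquad u_t\operatorname{sign}\Gamma_t\ge-C\eps\quad\text{if }|\Gamma_t|>\eta(t).
\end{equation}
We have $\sup\eta\le C\eps$. Integrate the second inequality from the last time at which $|\Gamma|\le\sup\eta$, or from $0$ if there is no such time. This gives
\[
\Gamma^*:=\sup_t|\Gamma_t|\le2\sup_t|F_t|+C\eps .
\]
So $\mathbb P(\Gamma^*>y\eps)\le Ce^{-cy^2}$. With \eqref{osc} and Lemma \ref{feed}(i), this proves (a) and the rough bound
\begin{equation}\label{rough}
\no{u_t}\le C\eps r^{-3}.
\end{equation}

\textbf{Step 3. Proof of (b).} Now $\partial_x\phi\le Cr^{-3/2}$ by Lemma \ref{feed}(iii), so $\omega(t,b)\le Cbr^{-3/2}$. Moreover, the drift of $d\xi=-w\phi(t,\xi)dt+\gamma\,dW$ has a bounded Lipschitz constant. The solutions started from $g+Cb$ and $g-Cb$ therefore stay above $\xi+b$ and below $\xi-b$, respectively. Since $\phi$ is a martingale along each solution,
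\[
\E\,\omega(t,b)\le\phi(0,g+Cb)-\phi(0,g-Cb)\le Cb .
\]
Hence $\E\,\omega(t,b)^2\le Cb^2r^{-3/2}$. On $\{\Gamma^*\le\eps L\}$ use this with $b=C\eps L$ in \eqref{osc}. The complement contributes at most $Cr^{-3}\eps^2e^{-cL^2}\le C\eps^2$ to $\E u_t^2$. This proves (b).

\textbf{Step 4. Proof of (c).} Put $p_k=2L_k^2$ and $b_k=C\eps\rho_k^{1/2+\theta}L_k$. Choose $C$ so large that $b_k\ge\eta(s_k)$ and $b_k\ge\eps\rho_{k-1}^{1/2+\theta}L_{k-1}$. Call $k\ge1$ \emph{resolved} if $\eps\rho_k^{\theta-1}L_k^4\le1$. The resolved indices form an initial segment.

By Lemma \ref{feed}(iii), $\log(1+\phi(s_k,\cdot))$ has Lipschitz constant $C\rho_k^{-3/2}L_k$. For resolved $k$, the product of this constant with $(p_k+1)b_k$ is bounded. Since $\E\mu_{s_k}=\mu_0\le C$, it follows that
\[
\E\,\omega(s_k,(p_k+1)b_k)\le Cp_kb_k\rho_k^{-3/2}L_k .
\]
Distinguishing the cases $|\Gamma|\le p_kb_k$ and $|\Gamma|>p_kb_k$ in \eqref{osc}, we find at time $s_k$ that
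\[
p_kb_k|u|\le u\Gamma+2p_kb_k\,\omega(s_k,(p_k+1)b_k)+C\eps(p_kb_k+|\Gamma|).
\]
Put $q_k=\E[u_{s_k}F_{s_k}]$. Since $u$ is a martingale, $\E[u_{s_k}\Gamma_{s_k}]=q_k-\int_0^{s_k}w\no u^2dt$. Taking expectations therefore gives
\begin{equation}\label{cacc}
p_kb_k\E|u_{s_k}|+\int_0^{s_k}w\no u^2dt\le q_k+z_k,\qquad z_k=C\eps^2\big(1+\rho_k^{2\theta-1/2}L_k^7\big).
\end{equation}
On the other hand, \eqref{tail}, \eqref{rough} and \eqref{cacc} give
\[
q_k-q_{k-1}=\E[u_{s_k}(F_{s_k}-F_{s_{k-1}})]\le b_k\E|u_{s_k}|+C\eps^2\rho_k\le\frac{q_k+z_k}{p_k}+C\eps^2\rho_k .
\]
Here $q_0\le C\eps^2$, $p_k\ge2$ and $\sum1/p_k<\infty$. Hence $q_k\le C\eps^2(1+\sum_{i\le k}\rho_i^{2\theta-1/2}L_i^5)$ for resolved $k$.

If $k$ is not resolved, the hypothesis of (c) gives
\[
\int_{s_{k-1}}^{s_k}w\no u^2dt\le C\rho_k^{3/2}\le C\eps^2\rho_k^{2\theta-1/2}L_k^8 .
\]
Together with \eqref{cacc}, we obtain for every $k$
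\[
\int_0^{s_k}w\no u^2dt\le C\eps^2\Big(1+\sum_{i\le k}\rho_i^{2\theta-1/2}L_i^8\Big).
\]
For $\theta=3/8$ the series converges, so $\|u\|_w\le C\eps$. For both values of $\theta$ the right side is at most $C\eps^2\rho_k^{-1/2}L_k^8$. If $s_{k-2}\le t<s_{k-1}$, then $\rho_k^3\no{u_t}^2\le C\int_{s_{k-1}}^{s_k}w\no u^2dt$, because $\no{u_t}$ is nondecreasing. This gives the pointwise bound.
\end{proof}

\subsection{Optimal error estimates of control problem}

\begin{theorem}\label{main}
Let Assumption \ref{A} and \eqref{ritz} hold, and let $h$ and $\tau$ be sufficiently small. Let $(X,Y,U,\mu)$ and $(\tilde X,\tilde Y,\tilde U,\tilde\mu)$ be the continuous and the discrete optimal solutions. In each of Cases I, II and III,
\begin{equation}\label{m1}
\max_n\no{e_X^n}+|\mu_0-\tilde\mu_0|\le C(\tau+h^2),\qquad|e_X|_1\le C(\tau+h).
\end{equation}
In Cases I and II,
\begin{equation}\label{m2}
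\max_n\big(\no{e_U^n}+\no{e_Y^n}\big)\le C(\tau+h^2),\qquad|e_Y|_1\le C(\tau+h).
\end{equation}
In Case I also $\no{\mu_T-\tilde\mu_T}\le C(\tau+h^2)$. In Case III,
\begin{equation}\label{m3}
\no{e_U^n}+\no{e_Y^n}\le C(\tau+h^2)\,r_n^{-3/4}L(r_n)^4,\qquad n<N,
\end{equation}
and on graded grids
\begin{equation}\label{m4}
\Big(\sum_{n<N}\tau_n\big(\no{e_U^n}^2+\no{e_Y^n}^2\big)\Big)^{1/2}\le C\big(\tau+h^2|\log h|^{1/2}\big).
\end{equation}
\end{theorem}

\begin{proof}
In Cases II and III we first estimate $u=\tilde\mu-\mu$ for the regularized problems, uniformly in $j$. These estimates pass to the limit by Theorems \ref{opt} and \ref{dopt}. Steps 1--3 concern Cases I and II, and in Case II the letter $\ell$ stands there for $\ell_j$.

\textbf{Step 1. An intermediate problem.} Put $\zeta=G-\A\mu$ and $\tilde\zeta=G+F-\A\tilde\mu$. Then $\mu_T=\lambda\ell'(\zeta)$ and $\tilde\mu_T=\tilde\lambda\ell'(\tilde\zeta)$. Let $\mu^*$ solve the continuous problem \eqref{scalar} with $\beta=\tilde\lambda\ell'$, and put $\zeta^*=G-\A\mu^*$. We claim that
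\begin{equation}\label{star}
\no{\tilde\zeta-\zeta^*}\le C\eps .
\end{equation}
In Case II this is Theorem \ref{comp}(a). In Case I put $v=\tilde\mu-\mu^*$. Since $\beta$ is monotone and Lipschitz,
\[
\no{v_T}^2\le C\,\E[v_T(\tilde\zeta-\zeta^*)]=C\big(\E[v_TF]-\|v\|_w^2\big).
\]
So $\no{v_T}\le C\eps$, and \eqref{star} follows.

By convexity of $\ell$,
\[
\|\mu-\mu^*\|_w^2=-\E[(\mu_T-\mu_T^*)(\zeta-\zeta^*)]\le(\tilde\lambda-\lambda)\big(\E\ell(\zeta)-\E\ell(\zeta^*)\big).
\]
Feasibility and complementarity give $(\tilde\lambda-\lambda)(\E\ell(\zeta)-\E\ell(\tilde\zeta))\le0$. With \eqref{star} we obtain
\begin{equation}\label{lam1}
\|\mu-\mu^*\|_w^2\le C\eps|\lambda-\tilde\lambda| .
\end{equation}

\textbf{Step 2. The reverse inequality.} We show that
\begin{equation}\label{lam2}
|\lambda-\tilde\lambda|\le C\|\mu-\mu^*\|_w .
\end{equation}
Assume $\lambda\ne\tilde\lambda$. Label the triples $(\lambda,\mu,\zeta)$ and $(\tilde\lambda,\mu^*,\zeta^*)$ by $i=1,2$ so that $\lambda_1>\lambda_2$. Since $\lambda_1>0$, complementarity and \eqref{star} give $\E\ell(\zeta^1)\ge-C\eps$. Fix $x_0$, independent of $j$, with $\ell(x_0)\le-c<0$. For small $\eps$, convexity and $0\le\ell'\le1$ give
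\[
c/2\le\E[\ell'(\zeta^1)(\zeta^1-x_0)]\le\big(\E\ell'(\zeta^1)\big)^{1/2}\no{\zeta^1-x_0}.
\]
Hence $\E\ell'(\zeta^1)\ge c_0>0$. In Case I, \eqref{lam2} now follows from
\[
(\lambda_1-\lambda_2)\E\ell'(\zeta^1)=\mu_0^1-\mu_0^2+\lambda_2\E[\ell'(\zeta^2)-\ell'(\zeta^1)]\le C\|\mu^1-\mu^2\|_w .
\]

In Case II let $\phi_i$ be the feedback function for $\lambda_i\ell'$, and let $\xi^i$ be the corresponding solution from $(0,g)$. The proof of \eqref{onestep}, with $F=0$ and $s=T$, applies from any starting point and gives $|\phi_1-\phi_2|\le\lambda_1-\lambda_2$. Let $r\le r_*$, and let $\mathsf P_i$ be the law at time $T$ of the solution of $d\xi=-w\phi_i\,ds+\gamma\,dW$ started from $(t,x)$. On $[t,T)$ we have $w/|\gamma|\le Cr$. By Girsanov's theorem and Pinsker's inequality, the total variation distance of $\mathsf P_1$ and $\mathsf P_2$ is at most $Cr^{3/2}(\lambda_1-\lambda_2)$. Since $\phi_i(t,x)=\lambda_i\int\ell'd\mathsf P_i$,
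\[
\phi_1(t,x)-\phi_2(t,x)\ge(\lambda_1-\lambda_2)\big(\phi_1(t,x)/\lambda_1-Cr^{3/2}\big).
\]
Fix $t$ with $Cr^{3/2}\le c_0/2$, insert $x=\xi_t^1$ and take expectations. This gives
\[
\frac{c_0}2(\lambda_1-\lambda_2)\le\E[\mu_t^1-\phi_2(t,\xi_t^1)]\le\no{\mu_t^1-\mu_t^2}+a(t)^{-1}\no{\xi^1_t-\xi^2_t}\le C\|\mu^1-\mu^2\|_w ,
\]
which is \eqref{lam2}.

\textbf{Step 3. The multipliers in Cases I and II.} By \eqref{lam1} and \eqref{lam2},
\[
|\lambda-\tilde\lambda|+\|\mu-\mu^*\|_w\le C\eps .
\]
In Case I this and \eqref{star} give $\no{\zeta-\tilde\zeta}\le C\eps$, hence $\no{u_T}\le C\eps$. In Case II we now know that $|\tilde\mu_T-\lambda\ell'(\tilde\zeta)|\le C\eps$. Theorem \ref{comp} with $\beta=\lambda\ell'$ then gives $|u_0|\le C\eps$ and $\no{u_t}\le C\eps r^{-3/4}L$.

\textbf{Step 4. Conclusion.} In Case III both regularized problems have $\beta=j(\cdot-\delta)_+$. By Theorems \ref{opt} and \ref{dopt}, parts (a) and (c) of Theorem \ref{comp} apply.

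In all three cases we thus have $|u_0|\le C\eps$ and $r\no{u_t}\le C\eps r^{-3/4}L^4$. The last function is integrable, so $\Sigma\le C\eps$, and Theorem \ref{lin} gives \eqref{m1}. By \eqref{split},
\begin{equation}\label{last}
\alpha\no{e_U^n}=\no{e_Y^n}\le C\eps+\no{\mu_{t_n}}\|\K_n\one\|+Cr_n\no{u_{t_n}} .
\end{equation}
With $\|\K_n\one\|\le C\eps$ this gives \eqref{m3} and the first part of \eqref{m2}. The second part follows from \eqref{split}, Lemma \ref{det}, the boundedness of $\mu$ and
\[
\sum_n\tau_nr_n\no{u_{t_n}}^2\le C\eps^2\int_0^Tr^{-1/2}L^2\,dt .
\]

Finally, consider Case III on graded grids. Since $\int_{t_n}^{t_{n+1}}w\,dt\ge c\tau_nr_n^2$, Theorem \ref{comp}(c) gives
\[
\sum_n\tau_nr_n^2\no{u_{t_n}}^2\le C\|u\|_w^2\le C\eps^2 .
\]
If $r_n\le h^2$, then $\eps_n\le2h^2$. If $r_n>h^2$, we use $\eps_n^2\le C(\tau^2r_n+h^4)$. By \eqref{Kone},
\[
\sum_n\tau_nr_n^{-3/2}\|\K_n\one\|^2\le Ch\sum_{r_n\le h^2}\tau_nr_n^{1/2}+C\sum_{r_n>h^2}\tau_n\Big(\tau^2+\frac{h^4}{r_n}\Big)\le C(\tau^2+h^4|\log h|).
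\]
Inserting both bounds in \eqref{last} proves \eqref{m4}.
\end{proof}

\begin{remark}
For $\ell(x)=x-\delta$ both multipliers are constants, and on a uniform grid \eqref{m1} and \eqref{m2} are the assertions of \cite[Theorem 6]{WSL}. The term $X_d^2$ also admits desired states that are affine in $W_t$ and do not vanish on $\partial\mathcal D$, such as those in the numerical examples of that paper. Our proof does not use that theorem. In particular, it needs neither $H^3$ regularity of $Y$ nor a bound on $\|\nabla\Pi_h\one\|$, which tends to infinity as $h\to0$.
\end{remark}

\section{A lower bound on uniform grids}

\begin{theorem}\label{lower}
In Case III, on uniform grids and for all sufficiently small $h$ and $\tau$,
\[
\no{e_U^{N-1}}\ge c\,\tau^{1/4}|\log\tau|^{-3/2}.
\]
Consequently, for $h^2\le\tau$, estimate \eqref{m4} fails on uniform grids, and the exponent $3/4$ in \eqref{m3} cannot be lowered.
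\end{theorem}

\begin{proof}
Write $t=t_{N-1}$ and $L=L(\tau)$.

\textbf{Step 1. The discrete multiplier.} The variable $G$ is a nondegenerate Gaussian, so $U[0]$ is not feasible and $\mu_0>0$. By \eqref{m1}, $\tilde\mu_0\ge\mu_0/2$.

Put $\bar\xi=\tilde G-\tau\sum_{n\le N-2}w_n\tilde\mu_{t_n}$. In the regularized problem, $\tilde\mu_t=j(\bar\xi-\tau w_{N-1}\tilde\mu_t-\delta)_+$. Solving for $\tilde\mu_t$ and letting $j\to\infty$ gives
\[
\tilde\mu_t=\frac{(\bar\xi-\delta)_+}{\tau w_{N-1}}=\Lambda(y+\N)_+,\qquad\Lambda=\frac{|\tilde\gamma(t)|\sqrt\tau}{\tau w_{N-1}} .
\]
Here $y$ is $\mathcal F_{t_{N-2}}$-measurable and $\N=\pm\Delta W_{N-1}/\sqrt\tau$. The operators $R_n$ tend strongly to $I$ as $\eps\to0$. Hence $\tilde\gamma(t)/\tau\to(\one,\sigma(T))$, and $\Lambda\asymp\tau^{-3/2}$.

Let $\varphi$ be the standard normal density, and let $\Psi(x)=\E(x+\N)_+\ge x$. Then $\Lambda\E\Psi(y)=\tilde\mu_0$, and $\Lambda^2\E\Psi(y)^2\le C\Lambda$ by \eqref{moment}. So the event $\{y>y_0\}$ contributes at most $C/y_0$ to $\Lambda\E\Psi(y)$. The event $\{y<-L\}$ contributes at most $\Lambda\Psi(-L)$, which tends to zero. Fix $y_0$ large. Since $\Psi\le C\varphi$ on $(-\infty,y_0]$, we obtain
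\[
\E[\varphi(y)1_{\{|y|\le L\}}]\ge c/\Lambda .
\]
Define
\[
\Omega_+=\{|y|\le L,\ 0<y+\N\le1/L\},\qquad\Omega_-=\{|y|\le L,\ -1/L<y+\N\le0\}.
\]
Then $\tilde\mu_t=0$ on $\Omega_-$, while
\begin{equation}\label{kink}
\E[\tilde\mu_t^21_{\Omega_+}]=\Lambda^2\,\E\Big[1_{\{|y|\le L\}}\int_0^{1/L}x^2\varphi(x-y)\,dx\Big]\ge c\Lambda L^{-3}.
\end{equation}

\textbf{Step 2. The continuous multiplier.} Add to $W$ the constant drift on $[t_{N-2},t]$ that raises $\N$ by $1/L$. This shift leaves $y$ unchanged and maps $\Omega_-$ onto $\Omega_+$. Its Cameron--Martin density is bounded on $\Omega_-$, where $|\N|\le L+1$.

Consider the regularized problem. Since $\phi$ is monotone, the shift changes $\xi_t$ by at most $C\tau^{3/2}/L$. By Lemma \ref{feed}(iii), it changes $1+\mu^j_t$ by a bounded factor. Letting $j\to\infty$, we get
\[
\no{(1+\mu_t)1_{\Omega_+}}\le C\no{(1+\mu_t)1_{\Omega_-}} .
\]

\textbf{Step 3. Comparison.} The numbers $c_1=(\one,M(t))/\tau$ and $c_2=(\one,M^{N-1})/\tau$ both tend to $|\mathcal D|$. Put $e=\no{c_1\mu_t-c_2\tilde\mu_t}$. Then $\no{\mu_t1_{\Omega_-}}\le Ce$, and Step 2 gives $\no{\tilde\mu_t1_{\Omega_+}}\le C(1+e)$. By \eqref{kink}, $e\ge c\tau^{-3/4}L^{-3/2}$ for small $\tau$.

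Both $Y_0(t)$ and $\tilde Y_0^{N-1}$ have norm at most $C\tau^{1/2}$. Therefore
\[
\no{(\one,e_Y^{N-1})}\ge\tau e-C\tau^{1/2}\ge c\tau^{1/4}L^{-3/2}.
\]
Since $e_Y=-\alpha e_U$, the proof is complete.
\end{proof}

\section{Conclusion}

The order $\tau+h^2$, known for a constraint on the mean of the state integral, holds for convex, nondecreasing Lipschitz losses with $\inf\ell<0$ and Lipschitz derivative, with random data. Under Assumption \ref{B} it holds without smoothness of the loss, and for the state it holds under the almost sure constraint as well. For that constraint, graded grids give first order in time for the control in the discrete $L^2$ norm, and uniform grids do not.

As in \cite{WSL}, the errors are measured at the grid points and conditional expectations are taken to be exact. We do not claim that the logarithmic factors are sharp. Nonsmooth losses with random data, or with $(\one,\sigma(T))=0$, remain open.

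\end{document}
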